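# A Direct Proof of the Prediction Error Bound for the SPARLS Adaptive Filter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a self-contained proof of the steady state prediction error bound of Babadi and Tarokh for the ℓ₁-regularized adaptive filter SPARLS. The minimizer of the regularized cost plays no role. We show instead that the distance from the iterates to a sparse ball around the channel is dominated by the workload of a queue, and that this queue is usually empty. The sparsity condition and the success probabilities are unchanged, and the factor $(1-\rho^K)^{-2}$ turns out to be unnecessary. We work in the model used by the original proof. If the channel instead drifts at every step, we show that the stated bound is false.

**Keywords**

Sparse adaptive filtering, soft thresholding, steady state analysis

## 1. INTRODUCTION

Many channels are long but have few significant taps. The SPARLS algorithm [1] identifies such a channel from streaming data by running $K$ soft-thresholding iterations per sample. Babadi and Tarokh [2, Proposition 3.2] bounded its prediction error in terms of the number $L$ of nonzero taps, whereas the error of Recursive Least Squares grows with the channel length $M$.

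Their proof, the only one we know of, compares the filter with the exact minimizer of the regularized cost. It imports four results:

- an error recursion from [1];
- the coherence theorem of Ben-Haim, Eldar and Elad [4], which builds on Tropp's analysis of the minimizer [12];
- a tail bound for Toeplitz matrices [6];
- a tail bound for weighted $\chi^2$ variables [8].

In this paper, we replace this chain by a one-step inequality, a short queueing argument and a computation with Gaussian quadratic forms.

The ingredients have precedents. Maleki [11] analyzed thresholding iterations directly under a coherence condition. The closest argument to our first step is that of Jiao, Jin and Lu [7], who show that the iteration preserves a sparse neighborhood of the true vector. Balavoine, Rozell and Romberg [3] treat streaming data with a fixed matrix and bounded noise. The queue is Lindley's [9], and our treatment of it is the classical one of Loynes [10] and Garsia [5]. What we add is the observation that invariance *with a margin* turns the distance to the neighborhood into such a queue.

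Section 2 fixes the model. Section 3 states and discusses the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. ADAPTIVE SPARSE SYSTEM IDENTIFICATION

### 2.1 Adaptive Filtering Setup

As in the appendix of [2], all signals are real. Let $0<\lambda<1$ be the forgetting factor, and put $N:=1/(1-\lambda)$. The inputs $x(i)$, $i\in\mathbb Z$, are i.i.d. $\mathcal N(0,1/N)$. This is the large-$n$ limit of the normalization in Lemmas A.1 and A.2 of [2].

With $\mathbf x(i):=[x(i),\dots,x(i-M+1)]^T$, the observations are
$$d(i)=\mathbf w^T\mathbf x(i)+\eta(i).$$
The noise is i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the input. The channel $\mathbf w\in\mathbb R^M$ has at most $L$ nonzero entries, where $1\le L\le M$. As in Section 2.1 and Eq. (25) of [2], one channel vector generates all the past data. The filter sees these data through the stationary sequences
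$$\mathbf C(k):=\sum_{i\ge0}\lambda^i\,\mathbf x(k-i)\mathbf x^T(k-i),\qquad \mathbf z(k):=\sum_{i\ge0}\lambda^i\,\eta(k-i)\,\mathbf x(k-i).$$

At the prediction step the channel moves by $\boldsymbol\delta\sim\mathcal N(\mathbf 0,\boldsymbol\Delta)$ and is probed by a centered input $\mathbf x$ with identity covariance. The prediction error of the estimate $\hat{\mathbf w}(n)$ is
$$\xi:=(\mathbf w+\boldsymbol\delta-\hat{\mathbf w}(n))^T\mathbf x+\eta .$$
As in Eqs. (16)–(19) of [2], the variables $\boldsymbol\delta,\mathbf x,\eta$ are independent of each other and of the past. Hence
$$\mathbb E_{\eta,\mathbf x,\boldsymbol\delta}\{\xi^2\}=\|\hat{\mathbf w}(n)-\mathbf w\|^2+\sigma^2+\operatorname{Tr}(\boldsymbol\Delta).\tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

### 2.2 The SPARLS algorithm

Let $a:=\alpha^2/\sigma^2$ be the step size, and let $\gamma\ge0$. The algorithm maintains
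$$\mathbf B(k)=\mathbf I-a\mathbf C(k),\qquad \mathbf u(k)=a\big(\mathbf C(k)\mathbf w+\mathbf z(k)\big).$$
From any initial estimate $\hat{\mathbf w}(0)$, it computes
$$\hat{\mathbf w}(k)=T_k^K\big(\hat{\mathbf w}(k-1)\big),\qquad T_k(\mathbf v):=\mathsf{ST}\big(\mathbf B(k)\mathbf v+\mathbf u(k)\big),$$
where $\mathsf{ST}$ applies $y\mapsto\operatorname{sgn}(y)(|y|-a\gamma)_+$ to each entry.

Thus $\gamma$ is the weight in the cost $\frac12\|\cdot\|^2+\gamma\|\cdot\|_1$. This is its meaning in [4], and hence in the bound of [2]. For Algorithm 1 as printed in [2], whose threshold is $\gamma\alpha^2$, read $\gamma\sigma^2$ for $\gamma$ below.

Since $\mathsf{ST}$ is 1-Lipschitz, $T_k$ is Lipschitz with constant
$$\rho_k:=\|\mathbf B(k)\|.$$
The step size rule of [1] makes $\mathbf B(k)$ positive semidefinite. In that case $\rho_k=1-a\,s_{\min}(\mathbf C(k))\le1$, which is the contraction factor of [2]. We assume $0<a\le1$, as that rule requires because $\mathbb E\,\mathbf B(k)=(1-a)\mathbf I$. The simulations in [2] use $a=1/4$.

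## 3. PREDICTION ERROR ANALYSIS

### 3.1 Main Results

For $\mu_0>0$ and $0<\tau<1$, the radius and the two failure probabilities of [2] are
$$r:=\Big(\sqrt3\,\sigma+\tfrac32\gamma\Big)\sqrt L,$$
$$p:=(M-L)\exp\Big(-\frac{\gamma^2}{8\sigma^2}\Big)+\exp\Big(-\frac L7\Big)+2M^2\exp\Big(-\frac{\mu_0^2}{6(1-\lambda)}\Big),$$
$$q:=3M^2\exp\Big(-\frac{\tau^2}{54M^2(1-\lambda)}\Big).$$

**PROPOSITION 3.1.** *Let $L\le\frac1{3\mu_0}$, let $n\ge1$, and put $\rho:=\max_{1\le k\le n}\rho_k$.*

*(a) There is an event of probability exceeding $1-p$ on which $\rho\le1$ implies*
$$\|\hat{\mathbf w}(n)-\mathbf w\|\le r+\rho^{Kn}\|\hat{\mathbf w}(0)-\mathbf w\|.\tag{2}$$
*In particular, suppose that $\rho<1$ and that the filter is in the steady state, in the sense that the transient term in (2) has decayed to at most $r\rho^K/(1-\rho^K)$. Then, on this event,*
$$\mathbb E_{\eta,\mathbf x,\boldsymbol\delta}\{\xi^2\}\le\bigg(\frac1{(1-\rho^K)^2}\Big(\sqrt3+\frac{3\gamma}{2\sigma}\Big)^2L+1\bigg)\sigma^2+\operatorname{Tr}(\boldsymbol\Delta).\tag{3}$$

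*(b) For each $k$, we have $\rho_k\le1-\frac{\alpha^2}{\sigma^2}(1-\tau)$ with probability exceeding $1-q$. With the same probability, this holds simultaneously on any fixed set of at most $\exp\big(N\tau^2/(10M^2)\big)$ times.*

PROOF. See Appendix A. □

This is Proposition 3.2 of [2], with the steady state made explicit. If both failure probabilities are spent, one can also let $n\to\infty$ with no condition on $\rho$ or on the transient.

**PROPOSITION 3.2.** *Let $L\le\frac1{3\mu_0}$. For every initial estimate,*
$$\liminf_{n\to\infty}\ \mathbb P\big(\|\hat{\mathbf w}(n)-\mathbf w\|\le r\big)>1-p-q.$$

PROOF. See Appendix B. □

### 3.2 Discussion

Once the transient has vanished, (1) and (2) give (3) with $(1-\rho^K)^{-2}$ replaced by $1$. It is therefore immaterial whether $\rho$ in (3) is evaluated at one time or over the whole run.

The probability in part (a) does not depend on $n$. This settles a point left open in [2]: iterating the recursion (24) of that paper needs its estimate (25) at all earlier times, but the probability is computed for one time only. The queue allows bad times to occur, and makes up for them during the good ones.

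The appendix of [2] is shorter on the page than ours because it quotes the four results listed in Section 1. The simplification is in the argument as a whole. Appendix A quotes none of them and uses no optimality conditions, pseudo-inverses or exact recovery coefficients. Most of its length goes into matching the constants of [2].

Finally, the restriction to one channel vector in the past data cannot be dropped. Suppose that the random walk of [2, Eq. (13)] acts at every step, so that $w(k)=w(k-1)+\delta(k)$ and $d(k)=w(k)x(k)+\eta(k)$. Take $M=L=K=1$ and $\mu_0=1/3$, and condition on everything except $\delta(n)$.

The estimate $\hat w(n)$ is then an $ax(n)^2$-Lipschitz function of $\delta(n)$. If $ax(n)^2<1$, the error $w(n)-\hat w(n)$ increases in $\delta(n)$ with slope at least $1-ax(n)^2$. Inequality (3) confines this error to an interval that does not depend on $\Delta$, so its conditional probability tends to $0$ as $\Delta\to\infty$. In that limit, (3) holds with probability at most
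$$\mathbb P\big(ax(n)^2\ge1\big)\le1-\lambda .$$
For $\lambda$ near $1$, this is below $1-p$, which tends to $1-e^{-1/7}$. A bound for a continually drifting channel therefore needs a lag term.

## 4. CONCLUSION

We have derived the SPARLS prediction error bound directly from the iteration, with the original constants and probabilities. The argument needs no union bound over time, and it removes the dependence of the steady state bound on $\rho$ and $K$.

## APPENDIX

## A. PROOF OF PROPOSITION 3.1

Dividing $\mathbf w,\hat{\mathbf w},\eta,\gamma$ by $\sigma$, with $a$ fixed, reduces to $\sigma=1$. For part (a) we may assume $p<1$. Put $\varepsilon:=e^{-N\mu_0^2/6}$. Then $2M^2\varepsilon<1-e^{-L/7}<L/7$, so $\varepsilon<1/14$. Together with $\mu_0\le1/(3L)$, this gives
$$N\mu_0^2>15,\qquad N\mu_0>45L,\qquad N>135L^2,\qquad \frac1{1+\lambda}<0.502.\tag{4}$$

**The sparse ball.** If $\gamma^2\ge8\log2$ or $M=L$, let $S$ be a set of $L$ indices containing the support of $\mathbf w$. Otherwise $e^{-\gamma^2/8}>1/2$, so $p<1$ forces $M=L+1$ and $L\ge5$; in this case let $S$ consist of all indices. Put $s:=|S|$. If some index lies outside $S$, then $s=L$ and $\gamma\ge\sqrt{8\log2}>2.35$.

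Let $D(\mathbf v)$ be the Euclidean distance from $\mathbf v$ to
$$\mathcal Q:=\{\mathbf w+\mathbf h:\ \operatorname{supp}\mathbf h\subseteq S,\ \|\mathbf h\|\le r\}.$$
Put $b:=\sqrt3+\frac32\gamma$, so that $r=b\sqrt L$. Our margin will be $c:=\frac18\max(2,\gamma)$. Substitution shows that
$$b\le19c,\qquad \sqrt{1.2}+\tfrac29b+c+\gamma\le b,\qquad \tfrac12\gamma+\tfrac16b+c\le\gamma\ \text{ if }\gamma\ge2.35.\tag{5}$$

**The overshoot.** Fix a time $k$ and omit it from the notation. Let $\mathbf F:=\mathbf C-\mathbf I$. Define $\bar{\mathbf F}$ and $\bar{\mathbf z}$ by replacing each entry of $\mathbf F$, each $z_j$ with $j\notin S$, and the block $\mathbf z_S$ by the nearest value satisfying
$$|\bar F_{jj}|\le\tfrac23\mu_0,\qquad|\bar F_{jl}|\le\tfrac12\mu_0\ \ (j\ne l),\qquad|\bar z_j|\le\tfrac12\gamma,\qquad\|\bar{\mathbf z}_S\|\le\sqrt{1.2L}.$$
The overshoot at time $k$ is
$$Z:=\|\mathbf z-\bar{\mathbf z}\|+r\|\mathbf F-\bar{\mathbf F}\|.$$

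The first lemma controls one iteration.

**LEMMA A.1.** *For every $\mathbf v\in\mathbb R^M$,*
$$D(T\mathbf v)\le\big(\|\mathbf B\|\,D(\mathbf v)+a(Z-c)\big)_+.$$

PROOF. Let $\mathbf w+\mathbf h$ be the point of $\mathcal Q$ nearest to $\mathbf v$. Then
$$\mathbf B\mathbf v+\mathbf u=\mathbf w+(1-a)\mathbf h+a(\bar{\mathbf z}-\bar{\mathbf F}\mathbf h)+\boldsymbol\zeta,$$
where $\boldsymbol\zeta:=\mathbf B(\mathbf v-\mathbf w-\mathbf h)+a(\mathbf z-\bar{\mathbf z})-a(\mathbf F-\bar{\mathbf F})\mathbf h$ has norm at most $\|\mathbf B\|D(\mathbf v)+aZ$.

Write $\boldsymbol\zeta=\boldsymbol\zeta'+\boldsymbol\zeta''$ with $\|\boldsymbol\zeta'\|\le ac$ and $\|\boldsymbol\zeta''\|=(\|\boldsymbol\zeta\|-ac)_+$. Put
$$\mathbf y:=(1-a)\mathbf h+a(\bar{\mathbf z}-\bar{\mathbf F}\mathbf h)+\boldsymbol\zeta'.$$
Since $\mathsf{ST}$ is 1-Lipschitz, it suffices to show that $\mathsf{ST}(\mathbf w+\mathbf y)\in\mathcal Q$.

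For $j\notin S$, we have $w_j=h_j=0$ and $|(\bar{\mathbf F}\mathbf h)_j|\le\frac12\mu_0\sqrt L\,r\le b/6$. By (5), $|y_j|\le a\gamma$, so this entry is thresholded to zero.

The symmetric matrix $\bar{\mathbf F}_{SS}$ has absolute row sums at most $\frac23\mu_0+\frac12(s-1)\mu_0\le\frac23L\mu_0\le\frac29$, so its norm is at most $\frac29$. Thresholding moves each of the at most $L$ entries with $w_j\ne0$ by at most $a\gamma$, and moves the others toward $w_j=0$. Hence, by (5),
$$\|\mathsf{ST}(\mathbf w+\mathbf y)-\mathbf w\|\le\|\mathbf y_S\|+a\gamma\sqrt L\le(1-a)r+a\sqrt L\big(\sqrt{1.2}+\tfrac29b+c+\gamma\big)\le r.\qquad\square$$

The second lemma says that a queue is busy with probability at most its load.

**LEMMA A.2.** *Let $(Z_k)$ be stationary, nonnegative and integrable. Put $V_0:=0$ and $V_k:=(V_{k-1}+Z_k-c)_+$. Then $\mathbb P(V_n>0)\le\mathbb EZ_1/c$ for all $n\ge1$.*

PROOF. Unrolling the recursion gives
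$$V_n=\max_{0\le m\le n}\ \sum_{k=n-m+1}^n(Z_k-c).$$
Omitting $m=n$ leaves a variable distributed as $V_{n-1}$, so $\mathbb EV_n\ge\mathbb EV_{n-1}$. Now take expectations in $V_n\le V_{n-1}+Z_n-c\,\mathbf 1\{V_n>0\}$. □

To estimate the load we use two standard facts about independent standard normal variables $g_i$. We apply them to finite truncations of the series defining $\mathbf C$ and $\mathbf z$, and pass to the limit by Fatou's lemma.

First, let $G=\sum_i\kappa_i(g_i^2-1)$. Then, as in [8],
$$\log\mathbb Ee^{\theta G}\le1.3\,\theta^2\sum_i\kappa_i^2\qquad\text{if }\ |\theta|\max_i|\kappa_i|\le\tfrac16.\tag{6}$$
Indeed, $\log\mathbb Ee^{y(g_1^2-1)}=\sum_{m\ge2}2^{m-1}y^m/m$. For $|y|\le\frac16$, the ratio of this series to $y^2$ is at most its value at $y=\frac16$, which is $18\log\frac32-6<1.3$.

Second, let $H=\sum_i\kappa_ig_i^2$ with $0\le\kappa_i\le\kappa$. Gaussian integration by parts gives
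$$\mathbb EH^{m+1}=\sum_i\kappa_i\,\mathbb E\{H^m+2m\kappa_ig_i^2H^{m-1}\}\le(\mathbb EH+2m\kappa)\,\mathbb EH^m.$$
By the inequality of arithmetic and geometric means,
$$\mathbb EH^L\le\big(\mathbb EH+(L-1)\kappa\big)^L.\tag{7}$$

**LEMMA A.3.** *The overshoot satisfies $\mathbb EZ<cp$.*

PROOF. By the triangle inequality,
$$Z\le r\sum_{j,l}|F_{jl}-\bar F_{jl}|+\sum_{j\notin S}|z_j-\bar z_j|+\|\mathbf z_S-\bar{\mathbf z}_S\|.$$

*The scalar terms.* Each $F_{jl}$ and $z_j$ is a centered quadratic form in the standard normal variables $\sqrt N x(i)$ and $\eta(i)$. After diagonalization it has the form $G$ above.

- For $F_{jj}$, the eigenvalues are $\lambda^i/N$.
- For $F_{jl}$ with $j\ne l$, the matrix of the form has two entries $\lambda^i/(2N)$ for each $i$, and at most two nonzero entries in each row.
- For $z_j$, the eigenvalues are $\pm\lambda^i/(2\sqrt N)$.

This gives the two eigenvalue columns below, for every $\lambda\in(0,1)$. The last two columns list the clipping level $t$ and our choice of $\theta$.

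| $G$ | bound on $\max_i\lvert\kappa_i\rvert$ | $\omega:=(1+\lambda)\sum_i\kappa_i^2$ | $t$ | $\theta$ |
|---|---|---|---|---|
| $F_{jj}$ | $1/N$ | $1/N$ | $2\mu_0/3$ | $N\mu_0/2$ |
| $F_{jl}$, $j\ne l$ | $1/N$ | $1/(2N)$ | $\mu_0/2$ | $N\mu_0/2$ |
| $z_j$, $j\notin S$ | $1/(2\sqrt N)$ | $1/2$ | $\gamma/2$ | $\min(\gamma,\mu_0\sqrt N)$ |

In each row, $\theta\max_i|\kappa_i|\le\mu_0/2\le1/6$. Also $1.3/(1+\lambda)<2/3$ by (4). Since $y_+\le e^{\theta y-1}/\theta$, inequality (6) yields
$$\mathbb E(|G|-t)_+\le\frac2{e\theta}\exp\Big(-\theta t+\tfrac23\omega\theta^2\Big).$$

In the first two rows, the exponential equals $\varepsilon$, and $\theta>22L$ by (4). The entries of $\mathbf F$ therefore contribute at most $rM^2\varepsilon/(29L)\le cM^2\varepsilon$, using (5).

In the third row, the exponential is at most $e^{-\theta^2/6}$. If $\theta=\gamma$, then $\gamma^2\ge8\log2$ gives $\frac2{e\gamma}e^{-\gamma^2/24}<\frac14$, so the bound is at most $\frac14e^{-\gamma^2/8}$. If $\theta=\mu_0\sqrt N>\sqrt{15}$, it is at most $\frac14\varepsilon$. Since $c\ge\frac14$, these terms contribute at most $c(M-L)(e^{-\gamma^2/8}+\varepsilon)$.

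*The block $\mathbf z_S$.* Given the input, $\mathbf z_S$ is centered Gaussian with covariance $\boldsymbol\Sigma:=\sum_i\lambda^{2i}\mathbf x_S(k-i)\mathbf x_S^T(k-i)$. Thus $\|\mathbf z_S\|^2$ is distributed as $\mathbf g^T\boldsymbol\Sigma\mathbf g$, where $\mathbf g\in\mathbb R^s$ is standard normal and independent of the input.

For fixed $\mathbf g$, the variable
$$\mathbf g^T\boldsymbol\Sigma\mathbf g=\sum_i\lambda^{2i}\big(\mathbf g^T\mathbf x_S(k-i)\big)^2$$
is a nonnegative quadratic form in the variables $\sqrt Nx(i)$, with mean $\|\mathbf g\|^2/(1+\lambda)$. Its eigenvalues are at most $s\|\mathbf g\|^2/N$, by the Cauchy–Schwarz inequality and because each input sample occurs in at most $s$ terms. Applying (7) to this form and then to $\|\mathbf g\|^2$, and using (4), we get
$$\mathbb E\|\mathbf z_S\|^{2L}\le\Big(\frac1{1+\lambda}+\frac{(L-1)s}N\Big)^L\,\mathbb E\|\mathbf g\|^{2L}\le\big(0.51\,(s+L-1)\big)^L.$$

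For $u\ge0$ we have $(1+u)^{2L}\ge(1+Lu)^2\ge4Lu$, so $(y-t)_+\le\frac t{4L}(y/t)^{2L}$ for $y\ge0$. With $t=\sqrt{1.2L}$,
$$\mathbb E(\|\mathbf z_S\|-t)_+\le\frac14\bigg[\sqrt{\frac{1.2}L}\Big(\frac{s+L-1}{2L}\Big)^L\bigg]0.85^L\le c\,e^{-L/7}.$$
Here $0.85<6/7<e^{-1/7}$. The bracket is at most $1$ because $s\le L+1$, and $s=1$ when $L=1$.

Adding the three contributions and using $M-L<M^2$ proves the lemma. □

**Proof of part (a).** Let $Z_k$ be the overshoot at time $k$, and let $V_k$ be the queue it drives. By Lemmas A.2 and A.3, the event $\{V_n=0\}$ has probability exceeding $1-p$.

Let $\mathbf v(k)$ be the output of the same filter started at $\mathbf v(0)=\mathbf w$, and suppose that $\rho\le1$. On $[0,\infty)$, the $K$-fold iterate of $y\mapsto(y+\beta)_+$ is $y\mapsto(y+K\beta)_+$. Lemma A.1 therefore gives
$$D(\mathbf v(k))\le\big(D(\mathbf v(k-1))+aK(Z_k-c)\big)_+,\qquad1\le k\le n.$$
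By induction, $D(\mathbf v(k))\le aKV_k$. On $\{V_n=0\}$ we thus have $\|\mathbf v(n)-\mathbf w\|\le r$. Each $T_k$ is $\rho$-Lipschitz, so
$$\|\hat{\mathbf w}(n)-\mathbf v(n)\|\le\rho^{Kn}\|\hat{\mathbf w}(0)-\mathbf w\|.$$
This proves (2). In the steady state, the right side of (2) is at most $r/(1-\rho^K)$, and (1) gives (3).

**Proof of part (b).** This part does not use $p<1$. Every entry of $\mathbf F$ has $\max_i|\kappa_i|\le1/N$ and $\sum_i\kappa_i^2\le1/N$. For $0<t\le1$ and $\theta=Nt/6$, inequality (6) gives
$$\mathbb P(|F_{jl}|>t)\le\mathbb Ee^{\theta(|F_{jl}|-t)}\le2e^{-Nt^2/8}.\tag{8}$$
Take $t=\tau/M$. Over at most $e^{Nt^2/10}$ times, the probability that some entry exceeds $t$ in absolute value is at most $2M^2e^{-Nt^2/40}<q$. Otherwise, the row sum bound used in [2, 6] gives $\|\mathbf F(k)\|\le\tau$ at all these times, and
$$\rho_k=\|(1-a)\mathbf I-a\mathbf F(k)\|\le1-a(1-\tau).\qquad\square$$

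## B. PROOF OF PROPOSITION 3.2

Keep the notation of Appendix A. We may assume $p+q<1$, which implies $N>54M^2$. We enlarge the overshoot so that it also pays for the times at which $\|\mathbf B\|>1$:
$$Z':=Z+c\,(2\|\mathbf F\|-1)_+.$$

Take $t=1/(2M)$ and $\theta=Nt/6>4$. Clipping the entries of $\mathbf F$ at $t$ shows that $\|\mathbf F\|\le\frac12+\sum_{j,l}(|F_{jl}|-t)_+$. By (8) and $y_+\le e^{\theta y-1}/\theta$,
$$\mathbb E(2\|\mathbf F\|-1)_+\le\frac{4M^2}{e\theta}\,e^{-N/(32M^2)}\le q.$$
Hence $\mathbb EZ'<c(p+q)<c$.

Put $\beta:=a(Z'-c)/(2c)$. Then $\|\mathbf B\|\le1+a(\|\mathbf F\|-1)\le1+\beta$ and $a(Z-c)\le2c\beta$. Lemma A.1 gives
$$2c+D(T\mathbf v)\le\max\big\{2c,\ (1+\beta)\big(2c+D(\mathbf v)\big)\big\}.$$
So $U:=\log\big(1+D/(2c)\big)$ satisfies $U(T\mathbf v)\le(U(\mathbf v)+\beta)_+$. If $V'_k$ is the queue driven by $Z'_k$, unrolling yields
$$U(\hat{\mathbf w}(n))\le\max\bigg\{\frac{aK}{2c}V'_n,\ \ U(\hat{\mathbf w}(0))+\frac{aK}{2c}\sum_{k=1}^n(Z'_k-c)\bigg\}.$$

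The sequence $Z'_k$ is a fixed integrable function of the shifts of an i.i.d. sequence. By Birkhoff's ergodic theorem, its averages converge almost surely to $\mathbb EZ'<c$. The second term in the maximum therefore tends to $-\infty$ almost surely. By Lemma A.2,
$$\limsup_{n\to\infty}\ \mathbb P\big(\hat{\mathbf w}(n)\notin\mathcal Q\big)\le\frac{\mathbb EZ'}c<p+q.$$
Every point of $\mathcal Q$ is within $r$ of $\mathbf w$, so the proof is complete. □
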